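# Estimability and minimax bounds in causal diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider estimating the mean of a binary outcome under an intervention on discrete treatments, in an arbitrary acyclic causal diagram with discrete, continuous and hidden variables. Every conditional density is bounded away from zero and infinity, and is either Hölder smooth or otherwise unrestricted. We prove that a uniformly consistent estimator exists if and only if the effect remains identified after a hidden common cause is added to every two unrestricted mechanisms that share a continuous argument. If there are no hidden variables and every smooth mechanism has smoothness above half its dimension, the rate is then $n^{-1/2}$. More generally, we attach a cost $S$ to the diagram and its smoothness levels, and prove the minimax lower bound $n^{-2S/(2S+1)}$ for $S<1/2$. In two examples we find the exact threshold for root-$n$ estimation, leaving open only the boundary. Along a back-door path the smoothness of all mechanisms adds up. With a confounder and a mediator there are two models that each allow root-$n$ estimation, while no estimator is uniformly consistent on both.

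**AMS subject classifications:** Primary 62G05, 62G20, 62D20.

**Keywords and phrases:** g-formula, identification, hedge, minimax lower bound, Hellinger affinity, mixtures.

## 1. Introduction

Consider $n$ independent copies of a vector $X=(X_v: v\in V)$ generated by a causal diagram. Every variable is drawn from a conditional density given its parents, which we call its *mechanism*. We wish to estimate the mean $\chi$ that an outcome would have if certain treatments were set to fixed values. This mean is given by the g-formula [11]. For a model $\mathcal P$ for the mechanisms, the minimax rate $r_n$ is defined by

$$r_n^2=\inf_{\hat\chi_n}\sup_{p\in\mathcal P}\mathrm E_p|\hat\chi_n-\chi(p)|^2 .$$

It is completely understood when $\chi$ is determined by the law of $X$. The algorithm of Tian and Pearl [18] finds an identifying formula unless the diagram contains a configuration called a hedge, in which case no formula exists [7, 17].

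Identification does not imply that $r_n\to0$. Take the simplest diagram, with a treatment, an outcome and an observed $d$-dimensional confounder. Robins and Ritov [13] showed that no estimator is uniformly consistent if the propensity score and the outcome regression are both unrestricted. If these functions have smoothness $\alpha$ and $\beta$ with $\alpha+\beta<d/2$, then Robins, Tchetgen Tchetgen, Li and van der Vaart [14] obtained the lower bound $n^{-(2\alpha+2\beta)/(2\alpha+2\beta+d)}$, by extending the method of Birgé and Massart [3] to two mixtures. Root-$n$ estimation is possible if $\alpha+\beta>d/2$ [9, 12]. Recent work on related problems studies the effect of a rough covariate density [1, 6].

For general diagrams there are efficiency bounds, and estimators that attain the root-$n$ rate if their nuisance functions converge fast enough [2, 8, 15]. These results do not say which mechanisms have to be smooth, and we know of no general converse.

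In this paper we determine, for every diagram and every set of smooth mechanisms, whether $r_n\to0$. The answer is a second identification problem: two unrestricted mechanisms with a common continuous argument behave as if they had a hidden common cause. Smoothness limits the strength of this hidden cause, and in this way every hedge acquires a cost and yields a lower bound on $r_n$. The rate of [14] belongs to the smallest hedge. The affinity bound of [14] requires a single partition of the sample space, which is not available when the perturbed mechanisms have different arguments. We therefore prove a bound for overlapping perturbations.

Several ideas come from earlier work. That the fine digits of a continuous variable can conceal dependence underlies [13, 14, 16]. Our graphical reduction is that of [18], and our perturbations along spanning trees are related to the constructions in [4, 17]. Removing the bias of an inverse by a series expansion is an idea from the theory of higher order influence functions [12].

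The general results are stated in Section 2 and proved in Section 5. In Sections 3 and 4 we find the threshold for root-$n$ estimation in two examples. We do not determine this threshold for all diagrams, nor the exact exponent below it.

### 1.1. Notation

We write $\|\cdot\|_\alpha$ for the Hölder norm (Section 2.7.1 in [19]) and $\|\cdot\|_0$ for the supremum norm. If a function also has discrete or hidden arguments, we take the supremum over these. The notation $a\lesssim b$ means that $a\le Cb$ for large $n$, with $C$ independent of $n$ and of $p\in\mathcal P$, and $a\sim b$ means $a\lesssim b\lesssim a$. Our estimators use a fixed number of independent samples of size $n$. Splitting one sample changes only the constants.

## 2. Main results

Let $V$ be the vertex set of a finite directed acyclic graph. The variable $X_v$ is either *discrete*, with values in $\{0,\dots,q_v-1\}$ for some $q_v\ge2$ and dimension $d_v=0$, or *continuous*, with values in $[0,1]^{d_v}$. Let $\mu_v$ be the uniform probability measure on its range, $\mu_H=\otimes_{v\in H}\mu_v$ and $\mu=\mu_V$. The *family* $\mathrm{fa}(v)$ consists of $v$ and its parents $\mathrm{pa}(v)$ in $V$. Its total dimension is denoted by $d_v^+$.

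There may also be finitely many *hidden* variables, collected in a vector $u$. They are independent and uniform on $[0,1]$, and each is a parent of some vertices. The mechanism $p_v(x_v\mid x_{\mathrm{pa}(v)},u)$ is a density relative to $\mu_v$ that depends on $u$ only through the hidden parents of $v$. For given $M>1$ and $\alpha_v\ge0$, the model $\mathcal P$ consists of all $p=(p_v)$ with

$$M^{-1}\le p_v\le M,\qquad \|p_v\|_{\alpha_v}\le M,\qquad v\in V. \tag{2.1}$$

A mechanism with $\alpha_v=0$ is called *unrestricted*. For $H\subset V$ set

$$Q_H(x)=\int\prod_{v\in H}p_v\,du .$$

Thus $Q_V$ is the density of an observation.

Let $T\subset V$ be a set of discrete treatments and $y\notin T$ a binary outcome. Let $D$ be the set of vertices, including $y$, that have a directed path to $y$ containing no vertex of $T$. With $x_T$ fixed at the value of the intervention, the functional is

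$$\chi(p)=\int x_y\,Q_{V\setminus T}\,d\mu_{V\setminus T}=\int x_y\,Q_D\,d\mu_D .$$

Define the *width* $d(v,w)$ of two distinct vertices as $\infty$ if they have a common hidden parent, and as the total dimension of $\mathrm{fa}(v)\cap\mathrm{fa}(w)$ otherwise. They are *linked* if $d(v,w)>0$. The terms connected, component and spanning tree refer to links. A *sink* of a set $F$ is a vertex of $F$ without a child in $F$.

A *hedge* is a pair of nonempty connected sets $F'\subset F$ such that

1. $F'\subset D$,
2. $F$ contains a treatment,
3. every sink of $F$ belongs to $F'$.

A set contains the hedge if it contains $F$. The *cost* of a connected set is

$$s(F)=\min_\tau\sum_{v\in F}\frac{\alpha_v}{d_\tau(v)},\qquad d_\tau(v)=\min\{d(v,w):\{v,w\}\in\tau\},$$

where $\tau$ ranges over the spanning trees of $F$ and $\min\emptyset=\infty$. Let $S\in[0,\infty]$ be the minimum of $s(F)\vee s(F')$ over all hedges.

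**Theorem 2.1.** *In the model (2.1):*

*(i) If $S<1/2$, then $r_n\gtrsim n^{-2S/(2S+1)}$.*

*(ii) If $S>0$, then $r_n\lesssim n^{-\kappa}$ for some $\kappa>0$.*

*In particular, a uniformly consistent estimator exists if and only if $S>0$.*

Call two vertices *strongly linked* if they have a common hidden parent, or if they are linked and both unrestricted. A set has cost zero exactly when it is connected by strong links. If only links through hidden parents are used, our hedges are those of [17], whose absence is equivalent to identification. Hence $S>0$ means that the effect is identified in the diagram in which every two unrestricted mechanisms with a common continuous argument are given a hidden common parent.

For a confounder, a treatment and an outcome we have $S=(\alpha+\beta)/d$, and (i) gives the rate of [14].

**Theorem 2.2.** *Suppose that $R\subset V$ contains every vertex with a hidden parent and contains no hedge. If $s>0$ and $\alpha_v>s\,d_v^+$ for every $v\notin R$, then $r_n\lesssim n^{-1/2}+n^{-s}$.*

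**Corollary 2.3.** *Suppose that there are no hidden variables, and that for every $v$ either $\alpha_v=0$ or $\alpha_v>d_v^+/2$. If the unrestricted vertices contain a hedge, then $r_n\sim1$. Otherwise $r_n\sim n^{-1/2}$.*

The corollary follows from the two theorems with $R=\{v:\alpha_v=0\}$ and $s=1/2$. The lower bound $n^{-1/2}$ comes from the submodel in which $X_y$ is an independent Bernoulli variable. The three-vertex diagram with $\beta=0$ shows that $d_v^+/2$ cannot be replaced by a smaller multiple of $d_v^+$.

If all mechanisms are unrestricted and there is no hedge, we can take $R=V$. The estimator in the proof of Theorem 2.2 then uses only the discrete variables. Thus, without smoothness, measuring the continuous variables never makes an effect estimable.

The lower bounds rest on the following inequality for the Hellinger affinity $\rho(P,Q)=\int\sqrt{dP\,dQ}$. Let $\lambda$ have finitely many independent coordinates, and let $p_\lambda$ and $q_\lambda$ be jointly measurable densities relative to a probability measure $\mu$. Suppose that $p_\lambda(x)$ and $q_\lambda(x)$ depend only on the coordinates of $\lambda$ in a set $J(x)$, which is measurable in $x$. Call $x$ and $x'$ *neighbours* if $J(x)\cap J(x')\ne\emptyset$. Let $P^{(m)}$ be the mixture with density

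$$p^{(m)}(x_1,\dots,x_m)=\mathrm E_\lambda\prod_{i=1}^m p_\lambda(x_i),$$

and define $Q^{(m)}$ and $q^{(m)}$ similarly.

**Theorem 2.4.** *Suppose that $B^{-1}\le p_\lambda,q_\lambda\le B$ and that the set of neighbours of every point has $\mu$-measure at most $1/k$. If $p^{(1)}=q^{(1)}$ and $|p^{(m)}-q^{(m)}|\le B^m\delta$ for every $m$, then, for $k\ge6B^5n$,*

$$\rho\big(P^{(n)},Q^{(n)}\big)\ge1-11B^8\,\frac{n^2\delta^2}{k}.$$

## 3. Estimating an effect confounded along a path

Suppose that a binary treatment $A$ and a binary outcome $Y$ are confounded through observed covariates $Z_i\in[0,1]^{d_i}$, according to the diagram

$$A\leftarrow Z_1\leftarrow\cdots\leftarrow Z_j\to\cdots\to Z_L\to Y,\qquad A\to Y .$$

The covariates could be successive states of a Markov process. Let the mechanisms of $A$ and $Y$ have smoothness $\alpha_0$ and $\alpha_L$, and let the mechanism $\psi_i(z_i,z_{i+1})$ that joins $Z_i$ and $Z_{i+1}$ have smoothness $\alpha_i$. The density of $Z_j$ may have any smoothness, including none. We estimate the mean of $Y$ when $A$ is set to $1$. Put

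$$S_1=\frac{\alpha_0}{d_1}+\sum_{i=1}^{L-1}\frac{\alpha_i}{d_i\wedge d_{i+1}}+\frac{\alpha_L}{d_L}.$$

**Theorem 3.1.** *We have $r_n\lesssim n^{-1/2}+n^{-s}$ for every $s<S_1$. If $S_1<1/2$, then $r_n\gtrsim n^{-2S_1/(2S_1+1)}$. Thus the root-$n$ rate is attainable if $S_1>1/2$ and unattainable if $S_1<1/2$.*

Each single $Z_i$ suffices to adjust for confounding. With a common dimension $d$ and smoothness $\alpha$, the results of [9, 12] applied to one $Z_i$ require $\alpha>d/4$. The true threshold is $d/(2L+2)$. Moreover, one sufficiently smooth transition gives the root-$n$ rate even if the propensity score and the outcome regression are both unrestricted.

*Proof.* The sets $F=V\setminus\{Z_j\}$ and $F'=\{Y\}$ form a hedge. The mechanisms in $F$ are linked consecutively through $Z_1,\dots,Z_L$. Hence $S\le S_1$, and Theorem 2.1 gives the lower bound.

For the upper bound let $a(z)=1/\mathrm P(A=1\mid Z_1=z)$ and $b(z)=\mathrm P(Y=1\mid A=1,Z_L=z)$, and let $g_i$ be the density of the measure $\mathrm P(Z_i\in\cdot\,,A=1)$. The sequence $A,Z_1,\dots,Z_L$ is a Markov chain. Define $K_i:L_2(g_{i+1})\to L_2(g_i)$ by $K_ih(z)=\mathrm E(h(Z_{i+1})\mid Z_i=z)$. Then

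$$\chi=\langle a,K_1\cdots K_{L-1}b\rangle_{g_1}.$$

On $\{A=1\}$ the pair $(Z_i,Z_{i+1})$ has a density of the form $f(z)\psi_i(z,z')\tilde f(z')$, with $f$ and $\tilde f$ bounded away from zero and infinity. The kernel of $K_i$ relative to $g_{i+1}$ is therefore

$$\frac{\psi_i(z,z')}{\int\psi_i(z,t)\tilde f(t)\,dt\,\int f(t)\psi_i(t,z')\,dt}.$$

This has bounded $C^{\alpha_i}$-norm, however rough $f$ and $\tilde f$ are.

Take $k=n^{1-\epsilon}$ with $\epsilon\in(0,1)$ and $(1-\epsilon)S_1\ge s$, and divide $[0,1]^{d_i}$ into $k_i\sim k$ equal cubes. Let $\Pi_i$ be the orthogonal projection in $L_2(g_i)$ onto the piecewise polynomials of degree at most $\max_l\alpha_l$, and let $\Pi_i^\perp=I-\Pi_i$. Approximating $a$, $b$, and the kernel in either of its arguments, we find

$$\|\Pi_1^\perp a\|\lesssim k^{-\alpha_0/d_1},\qquad \|\Pi_i^\perp K_i\Pi_{i+1}^\perp\|\lesssim k^{-\alpha_i/(d_i\wedge d_{i+1})},\qquad\|\Pi_L^\perp b\|\lesssim k^{-\alpha_L/d_L}.$$

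Because the $\Pi_i^\perp$ are orthogonal projections, it follows that

$$\big|\langle a,\Pi_1^\perp K_1\Pi_2^\perp\cdots K_{L-1}\Pi_L^\perp b\rangle_{g_1}\big|\lesssim k^{-S_1}\le n^{-s}.$$

On expansion this inner product equals $\chi+\sum_{\mathcal I\ne\emptyset}(-1)^{|\mathcal I|}\chi_{\mathcal I}$, where $\chi_{\mathcal I}$ has $\Pi_i$ at the positions $i\in\mathcal I$ and the identity at the others. It suffices to estimate each $\chi_{\mathcal I}$ at the root-$n$ rate.

Let $\phi(z)$ be the vector of monomials, rescaled to the cube $\Delta$ that contains $z$. The kernel of $\Pi_i$ relative to $g_i$ is

$$\kappa_i(z,z')=k_i1_\Delta(z')\,\phi(z)^\top G_i(z)^{-1}\phi(z'),\qquad G_i(z)=k_i\,\mathrm E\big[A\,(1_\Delta\phi\phi^\top)(Z_i)\big].$$

For $\mathcal I=\{i_1<\dots<i_m\}$ and independent observations $X^0,\dots,X^m$, the Markov property gives

$$\chi_{\mathcal I}=\mathrm E\Big[Y^m\prod_{l=1}^mA^l\,\kappa_{i_l}\big(Z^{l-1}_{i_l},Z^l_{i_l}\big)\Big]. \tag{3.1}$$

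The matrices $G_i$ are uniformly positive definite. By Lemmas 6.1 and 6.2 of the appendix, $G_i^{-1}$ has a bounded estimator, constant on cubes, whose integral against any bounded function has error $O(n^{-1/2})$ in $L_2$. Substitute these estimators in (3.1), and replace the law of each $X^l$ by an empirical measure, using independent samples throughout. Set an empirical measure to zero if it gives mass more than $C/k$ to some cube of some $Z_i$. For large $C$ this has probability $O(ke^{-cn/k})$.

Make the substitutions one at a time, conditioning on the others. Every kernel is $O(k)$ and vanishes unless its arguments are in the same cube, while every cube has mass $O(1/k)$. Integrating out observations from either end of the product in (3.1) therefore produces bounded functions.

When the law of $X^l$ is replaced, its integrand is thus bounded, and the error is $O(n^{-1/2})$ in $L_2$. When $G_i^{-1}$ is replaced, the error has the form

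$$\sum_\Delta k_i\,U_\Delta^\top\big(\widehat{G_i^{-1}}-G_i^{-1}\big)_\Delta\,\tilde U_\Delta,$$

with vectors $U_\Delta$ and $\tilde U_\Delta$ of size $O(1/k)$. This is the integral of the estimation error against a bounded function, and again is $O(n^{-1/2})$. □

## 4. Estimating an effect with a confounder and a mediator

Let $Z\in[0,1]^d$ be a confounder and $W\in[0,1]^{d'}$ a mediator, both observed, in the diagram

$$Z\to A\to W\to Y,\qquad Z\to Y,$$

with $A$ and $Y$ binary. The mean of $Y$ when $A$ is set to $1$ is identified by both the back-door and the front-door formula [10]. Efficiency bounds under such overlapping assumptions are compared in [5].

Let the mechanisms of $A$, $W$ and $Y$ have smoothness $\alpha$, $\gamma$ and $\beta$. The density of $Z$ may have any smoothness. Put

$$S_2=\frac{\alpha+\beta}{d}\vee\frac{\gamma+\beta}{d'}.$$

**Theorem 4.1.** *(i) We have $r_n\lesssim n^{-1/2}+n^{-s}$ for every $s<S_2$. If $S_2<1/2$, then $r_n\gtrsim n^{-2S_2/(2S_2+1)}$.*

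*(ii) Let $\mathcal P_1$ be a model with $\alpha>d/2$ and $\beta=\gamma=0$, and $\mathcal P_2$ a model with $\gamma>d'/2$ and $\alpha=\beta=0$. The root-$n$ rate is attainable over each, but no estimator is uniformly consistent over $\mathcal P_1\cup\mathcal P_2$.*

Every hedge in this diagram contains $A$, $W$ and $Y$, so (i) shows that the cost in Theorem 2.1 is not always sharp. Part (ii) says that one has to know which of the two mechanisms is smooth. At fine scales, confounding through $Z$ cannot be told apart from transmission through $W$.

*Proof.* If $W$ is discarded, then $(Z,A,Y)$ follows the model of Section 3 with $L=1$ and smoothness $(\alpha,\beta)$, possibly with a larger $M$, and $\chi$ is unchanged.

If $Z$ is discarded, then $\bar b(a,w)=\mathrm E(Y\mid A=a,W=w)$ is $\beta$-smooth in $w$, because $W$ and $Z$ are independent given $A$. Also $\mathrm P(A=0\mid W=w)$ is $\gamma$-smooth. Hence Theorem 3.1, with covariate $W$ and treatment $1-A$, applies to $\theta=\mathrm E\,\bar b(0,W)$. Furthermore,

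$$\chi=\sum_a\mathrm P(A=a)\,\mathrm E\big(\bar b(a,W)\mid A=1\big)=\mathrm EAY+\frac{\mathrm P(A=0)}{\mathrm P(A=1)}\big(\theta-\mathrm E(1-A)Y\big).$$

The better of the two resulting estimators gives the upper bound in (i).

For the lower bound we use Lemma 5.1 below and its notation. Take $\bar p_v=1$, $F=\{A,Y\}$, $F'=\{W,Y\}$ and

$$\Phi=\xi_A\cdot\xi_Y,\qquad\Phi'=\sum_{l=1}^2(\zeta_{W,l}\,\xi_A)\cdot(\xi_Y\,\zeta_{W,l}).$$

Then $\Phi=\Phi'$ and $\Gamma=1/2$, while $s(F)=(\alpha+\beta)/d$ and $s(F')=(\gamma+\beta)/d'$.

For (ii) use the perturbations (5.2) with $k=n^3$. In the first prior let $\varepsilon_A=\varepsilon_Y=c$ and $\varepsilon'=0$. In the second let $\varepsilon=0$ and $\varepsilon'_W=\varepsilon'_Y=c$. For small fixed $c$ these priors are carried by $\mathcal P_2$ and $\mathcal P_1$, respectively. By (5.3) they give one observation the same law, while $\chi$ concentrates at two values that differ by $c^2/2$. Theorem 2.4 with $\delta=1$ shows that the affinity of the two mixtures tends to one. □

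## 5. Proof of main results

We first prove the affinity bound, next the lower bound, and then the two upper bounds.

*Proof of Theorem 2.4.* We compare the predictive densities at $x$, given $x_1,\dots,x_{i-1}$, under the two mixtures. Form the graph of neighbours on these $i$ points. Let $\mathcal C$ be the set of other points in the component of $x$, and let $m=|\mathcal C|$. The mixture densities factorize over components, so the predictive densities are

$$\frac{p^{(m+1)}(\mathcal C,x)}{p^{(m)}(\mathcal C)}\qquad\text{and}\qquad\frac{q^{(m+1)}(\mathcal C,x)}{q^{(m)}(\mathcal C)} .$$

Both lie in $[B^{-1},B]$. They agree if $m=0$. Since $p^{(m)}\ge B^{-m}$, they differ by at most $2B^{2m+1}\delta$ otherwise.

If $|\mathcal C|=m$, then $x$ and some $m$ observations are spanned by a tree of neighbours. Given $\lambda$, a fixed tree occurs with probability at most $(B/k)^m$, as is seen by integrating from the leaves towards $x$. By Cayley's formula, for every $x$,

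$$\mathrm P(|\mathcal C|=m)\le\binom nm(m+1)^{m-1}(B/k)^m\le(eBn/k)^m .$$

Apply the chain rule for the Kullback–Leibler divergence, and bound each term by the chi-square divergence. This gives

$$\mathrm{KL}\big(P^{(n)},Q^{(n)}\big)\le nB\sum_{m\ge1}4B^{4m+2}\delta^2\Big(\frac{eBn}k\Big)^m\le8eB^8\frac{n^2\delta^2}k .$$

Finally $\rho\ge e^{-\mathrm{KL}/2}\ge1-\mathrm{KL}/2$, by Jensen's inequality. □

Let $\zeta_{v,1}$ and $\zeta_{v,2}$ be the cosine and sine of $2\pi x_v/q_v$ if $v$ is discrete, and of $2\pi$ times the first coordinate of $x_v$ if $v$ is continuous. They have mean zero and their squares add up to one. Write $\xi_v=\zeta_{v,1}$.

A *product form on $F$* is a finite sum $\Phi=\sum_i\prod_{v\in F}\varphi_{v,i}$, in which each $\varphi_{v,i}$ is $\zeta_{v,1}$ or $\zeta_{v,2}$ times a $C^\infty$ function of $x_{\mathrm{pa}(v)}$. A *base* is a vector $\bar p$ of $C^\infty$ mechanisms that are free of $u$ and satisfy (2.1) with strict inequalities.

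**Lemma 5.1.** *Let $F$ and $F'$ be connected sets with $F\cap F'\neq\emptyset$, $F\cap T\ne\emptyset$ and $F'\subset D$. Suppose that a base $\bar p$ and product forms $\Phi$ on $F$ and $\Phi'$ on $F'$ satisfy*

$$\Phi\prod_{v\notin F}\bar p_v=\Phi'\prod_{v\notin F'}\bar p_v,\qquad\Gamma:=\int x_y\,\Phi'\prod_{v\in D\setminus F'}\bar p_v\,d\mu_D\ne0, \tag{5.1}$$

*with $x_T$ fixed at the intervention in $\Gamma$. If $s=s(F)\vee s(F')<1/2$, then $r_n\gtrsim n^{-2s/(2s+1)}$.*

*Proof.* Let $\tau$ and $\tau'$ be spanning trees that attain the two costs, and let $k$ be large. We attach a function $\eta_{e,i}$ to each edge $e=\{v,w\}$ of $\tau$ and each index $i$ in the sum $\Phi$.

If $d(v,w)=\infty$, let $\eta_{e,i}$ be a Rademacher function of a common hidden parent. If $d(v,w)=\ell<\infty$, let $z\in[0,1]^\ell$ collect the continuous coordinates of $\mathrm{fa}(v)\cap\mathrm{fa}(w)$, let $N=\lceil k^{1/\ell}\rceil\ge2$, and set

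$$\eta_{e,i}(z)=\sum_{j\in\mathbb Z^\ell}\lambda_{e,i,\,j\bmod N}\prod_{l=1}^\ell h(2Nz_l-j_l).$$

Here the $\lambda$'s are independent random signs, and $h$ is a $C^\infty$ function supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}h(t-j)^2=1$. Define $\eta'_{e,i}$ for $\tau'$ and $\Phi'$ in the same way. We use new signs or a new Rademacher function every time.

For fixed $x$ all these functions are bounded, independent random variables under the law of $(\lambda,u)$, with mean zero and variance one. There are $O(k)$ signs. Each sign acts on a set of $\mu$-measure $O(1/k)$, and each $x$ is acted on by $O(1)$ signs.

For constants $\varepsilon_v$ and $\varepsilon_v'$ define

$$p_v=\bar p_v+1_{v\in F}\,\varepsilon_v\sum_i\varphi_{v,i}\prod_{e\in\tau:\,v\in e}\eta_{e,i}+1_{v\in F'}\,\varepsilon'_v\sum_i\varphi'_{v,i}\prod_{e\in\tau':\,v\in e}\eta'_{e,i}. \tag{5.2}$$

The perturbations integrate to zero over $x_v$. For discrete $v$ this holds because the $\eta$'s are free of $x_v$. For continuous $v$ the $\eta$'s have period $1/2$ in every coordinate, whereas $\zeta_{v,l}$ changes sign under a shift by $1/2$. The derivatives of order $j$ of the first sum are $O(k^{j/d_\tau(v)})$, and similarly for the second sum. Hence $p\in\mathcal P$ whenever

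$$|\varepsilon_v|\le ck^{-\alpha_v/d_\tau(v)},\qquad|\varepsilon'_v|\le ck^{-\alpha_v/d_{\tau'}(v)},$$

for a small constant $c\le1$.

Put $\delta=\prod_{v\in F}\varepsilon_v$ and $\delta'=\prod_{v\in F'}\varepsilon'_v$. We claim that

$$\mathrm E_\lambda Q_V=\prod_{v\in V}\bar p_v+(\delta+\delta')\,\Phi\prod_{v\notin F}\bar p_v,\qquad \mathrm E_\lambda\chi(p)=\chi(\bar p)+\delta'\Gamma,\qquad \mathrm{var}_\lambda\,\chi(p)\lesssim\frac1k. \tag{5.3}$$

To see this, expand the product of the mechanisms, so that every vertex selects one term of (5.2). The function $\eta_{e,i}$ can be contributed only by the two ends of $e$, and the expectation vanishes if exactly one of them contributes it. Since $\tau$ is connected, the $i$th term of the first sum must be selected by all vertices of $F$ or by none. The same holds for $F'$. Because $F$ and $F'$ intersect, they cannot both make such a selection. With (5.1) this gives the first identity.

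The functional involves only the vertices of $D$, and $F\not\subset D$. Hence the terms from $F$ drop out, which gives the second identity. Changing one sign changes $\chi(p)$ by $O(1/k)$, so the variance bound follows from the Efron–Stein inequality.

For the first prior choose the amplitudes so that $\delta=-\delta'=c_1k^{-s}$, which is possible for every small $c_1>0$. For the second prior change the sign of one $\varepsilon_v$ and of one $\varepsilon_v'$. Let $p_\lambda$ and $q_\lambda$ be the resulting densities $Q_V$. By (5.3), $p^{(1)}=q^{(1)}$.

The density $p^{(m)}$ is a polynomial in the amplitudes, and the absolute values of its coefficients add up to at most $C^m$. Negating all functions $\eta_{e,i}$ on one edge $e=\{v,w\}$ preserves their law, and has the same effect as negating $\varepsilon_v$ and $\varepsilon_w$. Therefore, in each monomial the exponents of all $\varepsilon_v$ have the same parity, and so do the exponents of all $\varepsilon'_v$. A monomial that differs between the two priors is consequently divisible by $\delta$ or by $\delta'$. We conclude that

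$$|p^{(m)}-q^{(m)}|\le2C^mc_1k^{-s}.$$

Take $k=n^{2/(2s+1)}$. Then $k/n\to\infty$ and $n^2k^{-2s}/k=1$. Theorem 2.4, applied with a fixed multiple of $k$, shows that the affinity is at least $1/2$ if $c_1$ is small. The two error probabilities of any test then add up to at least $\rho^2/2\ge1/8$.

By (5.3), the functional equals $\chi(\bar p)\mp c_1\Gamma k^{-s}+O_P(k^{-1/2})$ under the two priors, where $k^{-1/2}=o(k^{-s})$. Comparing an estimator with $\chi(\bar p)$ gives a test. Hence every estimator has an error of at least $c_1|\Gamma|k^{-s}/2$ with probability at least $1/16-o(1)$ under one of the priors. □

*Proof of Theorem 2.1(i).* Let $(F,F')$ be a hedge that attains $S$. We verify (5.1).

For every $w\in D\setminus\{y\}$ choose a child $\mathrm{ch}(w)\in D$. This defines a tree on $D$ directed towards $y$. For $v\in D$ put

$$m_v=\xi_v\prod_{w:\,\mathrm{ch}(w)=v}\xi_w .$$

Let $\bar p_v=1+tm_v$ for $v\in D\setminus F'$, with $t>0$ small, and let $\bar p_v=1$ for all other $v$. Define

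$$\Phi'=\prod_{v\in F'}m_v,\qquad\Phi=\Phi'\prod_{v\in F\setminus F'}\bar p_v .$$

The identity in (5.1) holds by construction.

The number $\Gamma$ is the sum of $t^{|H\setminus F'|}\int x_y\prod_{v\in H}m_v\,d\mu_D$ over the sets $H$ with $F'\subset H\subset D$. A term vanishes if, for some $w$, the set $H$ contains exactly one of $w$ and $\mathrm{ch}(w)$. Only $H=D$ remains, and

$$\Gamma=t^{|D\setminus F'|}\int x_y\xi_y\,d\mu_y\prod_{w\in D\setminus\{y\}}\int\xi_w^2\,d\mu_w\neq0 .$$

Clearly $\Phi'$ is a product form on $F'$. To see that $\Phi$ is a product form on $F$, expand it in monomials $\prod_w\xi_w^{e_w}$, where $w$ ranges over $F$ and the parents of $F$. We distribute the factors of each monomial over the vertices of $F$.

- A sink $w$ of $F$ belongs to $F'$ and has $e_w=1$. Give $\xi_w$ to $w$.
- If $w\notin F$, give $\xi_w^{e_w}$ to a child of $w$ in $F$.
- If $w\in F$ is not a sink, write $\xi_w^{e_w}=\sum_{l=1}^2\zeta_{w,l}\cdot(\zeta_{w,l}\xi_w^{e_w})$. Give the first factor to $w$ and the second to a child of $w$ in $F$.

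In each resulting term, every $v\in F$ has received one factor $\zeta_{v,l}$ and otherwise only functions of its parents. Lemma 5.1 now applies. □

The upper bounds use two identities from [18]. First, if $v$ is a sink of $H$, then

$$Q_{H\setminus\{v\}}=\int Q_H\,d\mu_v. \tag{5.4}$$

Second, let $f_H$ be positive functions with $f_\emptyset=1$ that factorize over disjoint sets with no link between them. List $H$ as $v_1,v_2,\dots$ with parents before children, and put $H^i=\{v_1,\dots,v_i\}$. If $H'$ is a union of components of $H$, then $f_{H^i}=f_{H^i\cap H'}f_{H^i\setminus H'}$, and by telescoping

$$f_{H'}=\prod_{i:\,v_i\in H'}\frac{f_{H^i}}{f_{H^{i-1}}}. \tag{5.5}$$

Each $H^i$ arises from $H$ by deleting sinks. Both (5.5) and the next lemma remain valid if strong links are used throughout instead of links.

**Lemma 5.2.** *If $R$ contains no hedge, then every component $F'$ of $D\cap R$ can be reached from $R$ by repeatedly deleting a sink or passing to a component.*

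*Proof.* Delete sinks outside $F'$ and pass to the component that contains $F'$, until neither move changes the set. The final set $F\supset F'$ is connected and has all its sinks in $F'$. Since $(F,F')$ is not a hedge, $F$ contains no treatment. Every vertex of $F$ has a directed path within $F$ to $F'$, so $F\subset D\cap R$. As $F'$ is a component of this set, $F=F'$. □

*Proof of Theorem 2.1(ii).* Divide every continuous coordinate into $N$ equal intervals, and describe $x$ by its cell and its position within the cell. The discrete coordinates are part of the cell. Replace every mechanism with $\alpha_v>0$ by its cell averages, for fixed $u$, and call the resulting vector $p^N$. This changes $Q_V$ uniformly, and also $\chi$, by $O(N^{-a})$ for some $a>0$.

Let $f_H$ be the table of cell averages of $Q_H$ under $p^N$. Only the unrestricted mechanisms depend on positions within cells. Thus two mechanisms that depend on a common position or a common hidden variable are strongly linked. The tables therefore satisfy (5.4), and satisfy (5.5) for strong links.

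Since $S>0$, the set $V$ contains no hedge for strong links. By Lemma 5.2, the table of every strong component of $D$ is obtained from $f_V$ by a fixed number of averages, products and ratios. So is their product $f_D$, and hence $\chi(p^N)$. On tables with entries in $[M^{-|V|},M^{|V|}]$, the resulting map is Lipschitz for the supremum norm, uniformly in $N$.

Apply this map to the histogram of the data, clipped to that interval. With $d=\sum_vd_v$, the histogram has $O(N^d)$ entries of variance $O(N^d/n)$. Its supremum distance to $f_V$ is therefore $O(N^{-a}+N^dn^{-1/2})$ in $L_2$. The choice $N\sim n^{1/(2a+2d)}$ proves the assertion. □

*Proof of Theorem 2.2.* Let $\omega_n=n^{-1/2}+n^{-s}$. Call $H$ *accessible* if there is a signed measure $\hat Q_H$, computed from the data and of bounded total variation, such that

$$\sup_{|g|\le1}\mathrm E\Big(\hat Q_Hg-\int gQ_H\,d\mu\Big)^2\lesssim\omega_n^2 .$$

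We have $Q_R=wQ_V$ for $w=\prod_{v\notin R}1/p_v$. Lemmas 6.1 and 6.3 provide a bounded estimator $\hat w$ whose integrals against bounded functions have error $O(\omega_n)$ in $L_2$. With $\mathbb P_n$ the empirical measure of an independent sample,

$$\mathbb P_n(\hat wg)-\int gQ_R\,d\mu=(\mathbb P_n-P)(\hat wg)+\int(\hat w-w)gQ_V\,d\mu .$$

Hence $R$ is accessible. We show that both moves of Lemma 5.2 preserve accessibility.

If $v$ is a sink of an accessible set $H$, then by (5.4) we can take $\hat Q_{H\setminus\{v\}}g=\hat Q_H\big(\int g\,d\mu_v\big)$.

Next let $H_1$ be a component of $H$ and $H_2=H\setminus H_1$. For any set $H'$, let $f_{H'}$ be the integral of $Q_{H'}$ over all continuous coordinates. These are tables of fixed size, with known positive bounds, and they factorize over sets that are not linked. The sets $H^i$ in (5.5) are accessible by the first move. Hence their tables, and by (5.5) also $f_{H_2}$, can be estimated with error $O(\omega_n)$ by tables that are bounded away from zero and infinity.

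Let $\bar g$ be the integral of $g$ over the continuous coordinates in the families of $H_2$. Since $Q_H=Q_{H_1}Q_{H_2}$ and $Q_{H_1}$ is free of these coordinates,

$$\int gQ_{H_1}\,d\mu=\int\frac{\bar g}{f_{H_2}}\,Q_H\,d\mu .$$

Thus $\hat Q_{H_1}g=\hat Q_H(\bar g/\hat f_{H_2})$ shows that $H_1$ is accessible.

By Lemma 5.2, the components $D_1,\dots,D_m$ of $D\cap R$ are accessible. Now

$$\chi=\int x_y\prod_{v\in D\setminus R}p_v\prod_{j=1}^mQ_{D_j}\,d\mu_D .$$

The functions $Q_{D_j}$ have disjoint sets of continuous arguments. For each value of the discrete coordinates, the remaining integral is therefore the integral of the bounded function $x_y\prod_{v\in D\setminus R}p_v$ against a product measure. The $j$th factor of this measure has density $Q_{D_j}$, and any other coordinates are uniform.

Estimate the $j$th factor by restricting $\hat Q_{D_j}$ to the given discrete value, dividing by the $\mu$-probability of that value, and taking the marginal on its continuous arguments. Estimate the integrand by Lemmas 6.1 and 6.3. Use independent samples, and make the substitutions one at a time. Conditionally on the other samples, each substitution integrates one estimation error against a bounded function. The total error is $O(\omega_n)$ in $L_2$. □

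## 6. Appendix: Estimating products and inverses

Let $\omega_n\ge n^{-1/2}$, and let $f$ be a uniformly bounded function on the sample space, which may depend on $p$ and $n$. Call $f$ *$\omega_n$-estimable* if there is an estimator $\hat f$ with $\|\hat f\|_0\lesssim1$ and

$$\sup_{|g|\le1}\mathrm E\Big(\int(\hat f-f)g\,d\mu\Big)^2\lesssim\omega_n^2 .$$

By conditioning, the bound extends to bounded random $g$ that are independent of $\hat f$. A *pilot* for $f$ is an estimator $\tilde f$ with $\mathrm P(\|\tilde f-f\|_0>n^{-\kappa})\lesssim1/n$ for some $\kappa>0$. For matrices of fixed size both notions are understood entrywise.

**Lemma 6.1.** *Sums and products of $\omega_n$-estimable functions are $\omega_n$-estimable. If a square matrix function $f$ is $\omega_n$-estimable, has a pilot, and has a uniformly bounded inverse, then $f^{-1}$ is $\omega_n$-estimable and has a pilot.*

*Proof.* For products use independent estimators and the identity $\hat f_1\hat f_2-f_1f_2=(\hat f_1-f_1)\hat f_2+f_1(\hat f_2-f_2)$.

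For the inverse let $g=\tilde f^{-1}$ if this exists and its norm is at most twice the bound on $f^{-1}$, and let $g=0$ otherwise. Then $g$ is a pilot for $f^{-1}$, and

$$f^{-1}=\sum_{j=0}^{m-1}(I-gf)^jg+(I-gf)^mf^{-1}.$$

Fix $m\ge1/(2\kappa)$. The last term is bounded, and is $O(n^{-1/2})$ outside an event of probability $O(1/n)$. Given the pilot, the sum is a polynomial in $f$ with known bounded coefficients. By the first assertion it can be estimated from further independent samples. □

**Lemma 6.2.** *Partition the sample space into cells of $\mu$-measure of order $1/k$, where $k\le n^{1-\epsilon}$ for some $\epsilon>0$, and let $\Delta(x)$ be the cell of $x$. If $X'$ is observable with bounded density and $\psi$ is known and bounded, then*

$$f(x)=\frac{\mathrm E\,\psi(X')1\{X'\in\Delta(x)\}}{\mu(\Delta(x))}$$

*is $n^{-1/2}$-estimable and has a pilot.*

*Proof.* Let $\tilde f$ be the empirical version of $f$. Then $\int\tilde fg\,d\mu$ is the sample mean of $\psi\bar g$, where $\bar g$ is the cell average of $g$. It is unbiased with variance $O(1/n)$. Bernstein's inequality gives $\mathrm P(\|\tilde f-f\|_0>t)\lesssim ke^{-cnt^2/k}$ for $t\le1$, so $\tilde f$ is a pilot. Since $\|\tilde f\|_0\lesssim k$, the same bound shows that clipping $\tilde f$ at a large constant has a negligible effect. □

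**Lemma 6.3.** *If $v$ has no hidden parent and $\alpha_v>s\,d_v^+$ with $s>0$, then $p_v$ and $1/p_v$ are $(n^{-1/2}+n^{-s})$-estimable.*

*Proof.* If $d_v^+>0$, choose $k=n^{1-\epsilon}$ with $\epsilon>0$ and $k^{-\alpha_v/d_v^+}\le n^{-s}$. Partition the range of $x_{\mathrm{fa}(v)}$ by the values of its discrete coordinates and by a grid of order $k$ equal cubes. Let $\phi$ be the vector of monomials of degree at most $\alpha_v$ in the continuous coordinates, rescaled to each cell. If $d_v^+=0$, the cells are points and $\phi=1$.

Let $g$ be the density of $X_{\mathrm{pa}(v)}$, and define on each cell $\Delta$

$$G=\frac1{\mu(\Delta)}\int_\Delta\phi\phi^\top g\,d\mu,\qquad b=\frac1{\mu(\Delta)}\int_\Delta\phi\,p_v\,g\,d\mu .$$

Since $v$ has no hidden parent, $p_vg$ is the density of $X_{\mathrm{fa}(v)}$. Lemma 6.2 thus applies to $b$ with $X'=X$. It applies to $G$ with $X'$ obtained from $X$ by replacing $X_v$ with an independent uniform variable.

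Because $g$ is bounded below, $G$ is uniformly positive definite. By Lemma 6.1, the function $\phi^\top G^{-1}b$ is $n^{-1/2}$-estimable, and multiplying the pilots gives a pilot for it.

This function is the weighted least squares fit to $p_v$ on each cell. The fit is bounded as an operator for the supremum norm and reproduces polynomials. By Taylor's theorem it is within $O(n^{-s})$ of $p_v$, and it is exact if $d_v^+=0$. Hence $p_v$ is estimable as claimed and has a pilot. A second application of Lemma 6.1 gives the result for $1/p_v$. □
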